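\documentclass{article}
\usepackage{geometry}
\usepackage{amsmath, amsthm, amssymb}
\usepackage{algorithm}
\usepackage{paralist}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\def\E{\mathbb{E}}
\def\pE{\tilde{\mathbb{E}}}
\def\R{\mathbb{R}}
\def\one{\mathbf{1}}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\title{The Price of Heterogeneous Covariances\\ in Conditional Linear Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Conditional linear regression asks for a union of terms that covers a $\mu$ fraction of the data and is fit well by one linear model. We ask how much of this sharing an efficient algorithm can retain when the terms are disjoint and their covariances are arbitrary. We let each selected term choose its coefficients from a common affine subspace of dimension $r$. Suppose the unknown model has conditional loss $\epsilon$ and excess risk $B^2$ on the whole population. We give a polynomial time algorithm whose coverage is arbitrarily close to $\mu$ and whose root mean squared error is essentially at most $\sqrt\epsilon+B\sqrt{\beta_r/\mu}$, for an explicit constant $\beta_r\sim 1/r$. For every $r\ge2$, any smaller constant is NP-hard to achieve. For a single shared model, we determine the optimal exponent in the trade-off between coverage and loss. The guarantees depend on neither the dimension nor the number of terms.
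\end{abstract}

\section{\uppercase{Introduction}}

A linear model that predicts poorly on a population may predict very well on part of it. In conditional linear regression we are given $m$ simple subsets of the population, called terms. We look for a union of terms of probability at least $\mu$, called a condition, together with one coefficient vector in $\R^d$ that fits it. Insisting on one vector is what makes the task useful, and also what makes it hard. It is easy to fit every term separately, but this spends $d$ parameters per term, and no term benefits from the data of the others.

The task is due to \citet{J17}. He and \citet{HJLW19} gave algorithms for sparse models. For dense models with arbitrary covariances, \citet{J17} returns a single term, which may cover only about $\mu/m$ of the data. \citet{CJLLR20} obtain nearly full coverage when the covariances of the terms of the condition are spectrally close to one another. \citet{JL21} argue that such homogeneity is unrealistic: on a curved manifold, for example, different terms see different tangent spaces. They replace it by moment assumptions on the data satisfying the condition, and recast the task as the recovery of a subspace from disjoint terms.

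These works ask which assumptions make full sharing possible. We ask the complementary question. \emph{If nothing is assumed about the covariances, how much sharing can be found efficiently?} To measure sharing, we require the coefficient vectors of the selected terms to lie in one affine subspace of dimension $r$. Each term then has $r$ parameters of its own. The case $r=0$ is the original task, and $r=d$ is separate fitting.

\subsection{Our Contribution}

We answer this question exactly for disjoint terms and every $r\geq2$. Let $\epsilon$ be the conditional loss of the unknown model. Let $B^2$ be the amount by which its loss on the \emph{whole} population exceeds that of ordinary least squares. Theorem~\ref{main} shows that the best root mean squared error that can be guaranteed in polynomial time, at coverage arbitrarily close to $\mu$, has the form
\[
\sqrt\epsilon+B\sqrt{\beta_r/\mu}.
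\]
Here $\beta_r$ is an explicit $\chi^2$ integral with $r\beta_r\to1$; numerically, $\beta_2\approx0.08$. A smaller constant is NP-hard to achieve, even if $\sqrt\epsilon$ is multiplied by an arbitrary constant and every term is Gaussian. So, when noise is negligible, about $B^2/(\mu\Delta)$ parameters per term are necessary and sufficient to reach a small mean squared error $\Delta$ efficiently, although a solution with none exists.

We also treat $r=0$. For a single model with error about $\Delta$, the best coverage that can be guaranteed efficiently is
\[
\exp\Big(-\big(\tfrac12+o(1)\big)\rho\Big),\qquad \rho=\frac{(1-\mu)B^2}{\mu\Delta}\to\infty
\]
for fixed $\mu$ (Theorem~\ref{single}). Unlike the earlier $\mu/m$, this does not decrease with the number of terms.

Finally, for bounded responses and fixed accuracy, our algorithm needs only $O(r(d+m))$ examples (Corollary~\ref{samples}). We also show that disjointness cannot be dropped: with overlapping terms, no constant $r$ improves on ordinary least squares in the worst case (Proposition~\ref{overlap}).

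\subsection{Related Work}

Disjoint terms resemble the batches of list-decodable regression \citep{DJKS23,DKKLP25}. There, however, the good batches share one covariate distribution. They also resemble the tasks of multi-task learning, where a shared subspace is a standard model and trace-norm regularization gives additive guarantees \citep{PM13}. Recently \citet{Kim26} removed eigenvalue lower bounds from robust multi-task regression, in the regime where most tasks are related. In our setting, most terms may be unrelated, and our concern is the exact computational threshold.

Satisfying many real linear equations is NP-hard to approximate \citep{GR09}, and robust subspace recovery is hard under the Small Set Expansion hypothesis \citep{HM13}. Closer in form to our results are trade-offs between rank and additive error for matrices. \citet{BRW21} give such algorithms for weighted low-rank approximation, and \citet{CH25} prove NP-hardness for matrix completion. These results do not involve selecting a condition, and they do not identify sharp constants.

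Matching a semidefinite program by a hardness reduction is a familiar pattern \citep{R08}. Our reduction uses the framework of \citet{GRSW12}, as presented by \citet{BRS15}, and Lemma~\ref{subspace} is essentially theirs. Controlling the size of a rounded set by reducing average correlation is an idea of \citet{BRS11} and \citet{RT12}; we implement it by branching instead of conditioning. The new ingredients are a rounding that uses the same Gaussians to choose the subspace and the condition, a gadget on which this rounding is exactly optimal, and a comparison inequality (Lemma~\ref{offset}) that closes the gap between them.

\section{\uppercase{Preliminaries}}

An example consists of Boolean attributes $x$, predictors $y\in\R^d$, and a response $z\in\R$. Except in Proposition~\ref{overlap}, the terms $I_1,\dots,I_m$ partition the values of $x$. For example, they may be the settings of a few categorical attributes. Disjoint terms are also the setting of \citet[Definition 3.1]{JL21}. A condition is a set $S\subseteq[m]$. We write
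\[
p_j=\Pr[I_j],\qquad p(S)=\sum_{j\in S}p_j,\qquad \ell_j(v)=\E\big[(z-\langle v,y\rangle)^2\mid I_j\big].
\]
An \emph{instance} lists the $p_j$ and the matrices $M_j=\E[(y,z)(y,z)^\top\mid I_j]$ as rational numbers. These may come from a sample, and they may be singular.

Let $\Sigma_j=\E[yy^\top\mid I_j]$ and $\Sigma=\sum_jp_j\Sigma_j$. Put $\|v\|_j^2=v^\top\Sigma_jv$ and $\|v\|_\Sigma^2=v^\top\Sigma v$, and write $|\cdot|$ for the Euclidean norm. Minkowski's inequality gives
\begin{equation}\label{mink}
\sqrt{\ell_j(v)}\le\sqrt{\ell_j(v')}+\|v-v'\|_j .
\end{equation}
Let $v_0$ minimize the population loss $\sum_jp_j\ell_j$. The excess population loss of $v$ is then $\|v-v_0\|_\Sigma^2$.

\begin{definition}[Feasible instance]
An instance is \emph{$(\mu,\epsilon,B)$-feasible} if there are $S^*\subseteq[m]$ and $v^*\in\R^d$ with
\[
p(S^*)\ge\mu,\qquad \sum_{j\in S^*}p_j\ell_j(v^*)\le\mu\epsilon,\qquad \|v^*-v_0\|_\Sigma\le B .
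\]
\end{definition}

Our algorithms receive $\mu$, $\epsilon$ and $B>0$ as input. The definition is invariant under linear changes of coordinates.

\begin{definition}[Regression with $r$ parameters per term]
An \emph{$r$-flat} is an affine subspace $F\subseteq\R^d$ of dimension at most $r$. We put
\[
\ell_j(F)=\min_{v\in F}\ell_j(v),\qquad \err(S,F)=\Big(\frac1\mu\sum_{j\in S}p_j\ell_j(F)\Big)^{1/2}.
\]
\end{definition}

When $p(S)=\mu$, this is the conditional root mean squared error.

The parameter $B$ is not needed for homogeneous covariances. Suppose that $p(S^*)=\mu$ and that $\Sigma_i\preceq K\Sigma_j$ for all $i,j\in S^*$. Some $j\in S^*$ has $\ell_j(v^*)\le\epsilon$, and a minimizer $v$ of this $\ell_j$ has $\|v-v^*\|_j^2\le\epsilon$. By \eqref{mink}, $\err(S^*,\{v\})\le(1+\sqrt K)\sqrt\epsilon$. So the dependence on $B$ below is the price of heterogeneity.

\begin{definition}[The threshold]
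Let $X\sim\chi^2_r$, and define $\chi_r(q)$ by $\Pr[X\ge\chi_r(q)]=q$. For $q,s\in(0,1)$ let
\[
f_{q,s}(X)=\frac{1-q}{q}\cdot\frac{s(1-s)}{1-s+sX},\qquad
\beta_r=\sup_{q,s\in(0,1)}\E\big[f_{q,s}(X)\,\one\{X\ge\chi_r(q)\}\big].
\]
\end{definition}

The expectation equals $1-q$ times the mean of $s(1-s)/(1-s+sX)$ conditioned on $X\ge\chi_r(q)$. Hence $\beta_r\le1$, and $\beta_r\le\E[1/X]=1/(r-2)$ for $r\ge3$. For fixed $q$ and $s=r^{-1/2}$, the law of large numbers and Fatou's lemma give $\liminf r\beta_r\ge1-q$. Thus $r\beta_r\to1$.

A \emph{degree-2 pseudo-expectation} $\pE$ is a linear functional on polynomials of degree at most 2 with $\pE1=1$ and $\pE g^2\ge0$ for every affine $g$. As is customary, we suppress the exponentially small errors that arise in solving bounded semidefinite programs and in sampling Gaussians.

We use the inequality of \citet{G41}, which follows by expanding in Hermite polynomials. If $(\xi,\xi')$ is jointly Gaussian, $\xi$ and $\xi'$ are standard in $\R^r$, and $\E\xi\xi'^\top=tI$, then
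\begin{equation}\label{gebelein}
|\mathrm{Cov}(g(\xi),h(\xi'))|\le|t|\sqrt{\Var g(\xi)\,\Var h(\xi')} .
\end{equation}

\section{\uppercase{Results}}

\subsection{Preprocessing}

Directions in the kernel of $\Sigma$ affect no loss, so we remove them and assume $\Sigma\succ0$. This makes the program below bounded. We also compute $v_0$. Our algorithms never use the optimality of $v_0$, so their guarantees hold for any given reference vector in its place.

\subsection{Main algorithm: finding a shared flat}

\begin{theorem}\label{main}
\begin{compactenum}[(a)]
\item Let $r\ge1$ and $\gamma\in(0,1)$. Given a $(\mu,\epsilon,B)$-feasible instance, Algorithm~\ref{alg} returns, with probability at least $0.99$, a condition $S$ and an $r$-flat $F$ with
\begin{equation}\label{goal}
p(S)\ge\mu-\gamma,\qquad \err(S,F)\le(1+\gamma)\big(\sqrt\epsilon+B\sqrt{\beta_r/\mu}\big).
\end{equation}
Its running time is $2^{\mathrm{poly}(1/\gamma)}$ times a fixed polynomial in $r$ and the input size.
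\item Fix $r\ge2$, a rational $\mu\in(0,1)$, $0<\beta<\beta_r$, and $C\ge1$. There are constants $\gamma,\epsilon,B>0$ for which it is NP-hard to distinguish $(\mu,\epsilon,B)$-feasible instances from instances in which
\[
\err(S,F)>C\sqrt\epsilon+B\sqrt{\beta/\mu}
\]
for every $r$-flat $F$ and every $S$ with $p(S)\ge\mu-\gamma$. This holds even when every term is a centered Gaussian and $\Sigma_j\succeq c\Sigma$ for a constant $c>0$.
\end{compactenum}
\end{theorem}

We prove part (a) here and part (b) in Section~\ref{hardness}. The program in Figure~\ref{program} searches for a degree-2 pseudo-expectation in indeterminates $w_1,\dots,w_m$ and $v\in\R^d$. We abbreviate
\[
q_j=\pE w_j,\qquad v_j=\pE[w_jv]/q_j,\qquad\theta=\pE v .
\]

\begin{figure}[h]
\[
\mathcal A:\quad\left\{
\begin{aligned}
\pE w_j^2&=\pE w_j\quad(j\in[m]), &\qquad \textstyle\sum_jp_jq_j&\ge\mu,\\
\textstyle\sum_jp_jq_j\,\ell_j(v_j)&\le\mu\epsilon, & \pE\|v-v_0\|_\Sigma^2&\le B^2
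\end{aligned}\right\}
\]
\caption{The relaxation}\label{program}
\end{figure}

The four constraints have the following meanings.
\begin{compactenum}
\item $w_j$ indicates whether term $j$ is selected. In particular $q_j\in[0,1]$.
\item The selected terms have enough mass.
\item The average model $v_j$, given that $j$ is selected, fits term $j$.
\item The model has small excess risk on the population.
\end{compactenum}
The third constraint is a second-order cone constraint, because $q_j\ell_j(v_j)=|M_j^{1/2}(\pE[w_jv],-q_j)|^2/q_j$. If $q_j=0$, then $\pE[w_jv]=0$ and we take this summand to be $0$. Evaluation at $(\one_{S^*},v^*)$ satisfies $\mathcal A$.

Let $\Gamma\succeq0$ be the covariance matrix of $(w,v)$ under $\pE$. Let $K$ be the $m\times m$ matrix with entries $K_{ij}=\sqrt{p_ip_j}\,(\pE[w_iw_j]-q_iq_j)$.

\begin{algorithm}[h]
\caption{}\label{alg}
\textbf{Input:} A $(\mu,\epsilon,B)$-feasible instance, $r$, and $\gamma$.\\
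\textbf{Output:} A condition $S$ and an $r$-flat $F$ satisfying \eqref{goal}.\\
\textbf{Operation:}
\begin{compactenum}
\item Using Lemma~\ref{decor}, find a solution of $\mathcal A$ with $\|K\|_F\le\gamma^3/4$.
\item Draw $(\omega^{(1)},g^{(1)}),\dots,(\omega^{(r)},g^{(r)})\in\R^m\times\R^d$ independently from $N(0,\Gamma)$.
\item Let $F=\theta+\mathrm{span}(g^{(1)},\dots,g^{(r)})$.
\item Let $S$ contain each $j$ with $q_j=1$, and each $j$ with $0<q_j<1$ for which
\[
X_j:=\frac{1}{q_j(1-q_j)}\sum_{i=1}^r\big(\omega_j^{(i)}\big)^2\ \ge\ \chi_r(q_j).
\]
\item Repeat steps 2--4 up to $\lceil20/\gamma\rceil$ times, and return the first pair that satisfies \eqref{goal}.
\end{compactenum}
\end{algorithm}

For the analysis, let $(\omega,g)\sim N(0,\Gamma)$ and $V_j=\E\|g\|_j^2$. Then
\begin{equation}\label{budget}
\sum_jp_jV_j=\pE\|v-\theta\|_\Sigma^2\le\pE\|v-v_0\|_\Sigma^2\le B^2 .
\end{equation}
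We have $\E\omega_j^2=q_j(1-q_j)$ and $\E[\omega_jg]=q_j(v_j-\theta)$. In particular, $v_j=\theta$ if $q_j=1$. For $0<q_j<1$, put $\xi_j=\omega_j/\sqrt{q_j(1-q_j)}$ and $\kappa_j=\sqrt{q_j/(1-q_j)}$. Regressing $g$ on the standard normal $\xi_j$ gives
\begin{equation}\label{split}
g=\kappa_j\xi_j(v_j-\theta)+h_j,\qquad \kappa_j^2\|v_j-\theta\|_j^2=s_jV_j,\qquad \E\|h_j\|_j^2=(1-s_j)V_j,
\end{equation}
where $s_j\in[0,1]$ and $h_j$ is a centered Gaussian independent of $\xi_j$. So each term sees $g$ as a noisy multiple of the direction it needs. Step 4 selects the terms that received large multiples.

\begin{lemma}[Rounding]\label{round}
For any solution of $\mathcal A$, steps 2--4 satisfy
\[
\E\,p(S)\ge\mu,\qquad \Var p(S)\le\|K\|_F,\qquad \big(\E\err(S,F)^2\big)^{1/2}\le\sqrt\epsilon+B\sqrt{\beta_r/\mu}.
\]
\end{lemma}

\begin{proof}
Each $X_j$ is $\chi_r^2$, so $\Pr[j\in S]=q_j$. This gives the first claim. By \eqref{gebelein}, the covariance of the events $i\in S$ and $j\in S$ is at most $|\pE[w_iw_j]-q_iq_j|$. Cauchy--Schwarz then gives $\Var p(S)\le\sum_{i,j}\sqrt{p_ip_j}\,|K_{ij}|\le\|K\|_F$.

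Let $D_j=\min_{v\in F}\|v-v_j\|_j$, which is $0$ if $q_j=1$. For $0<q_j<1$, consider the point
\[
\hat v_j=\theta+\frac{t}{\kappa_j}\sum_{i=1}^r\xi_j^{(i)}g^{(i)}\in F,\qquad t=\frac{s_j}{1-s_j+s_jX_j}.
\]
By \eqref{split}, $\hat v_j-v_j=(tX_j-1)(v_j-\theta)+(t/\kappa_j)\sum_i\xi_j^{(i)}h_j^{(i)}$. Therefore
\[
\E\big[D_j^2\mid\xi_j^{(1)},\dots,\xi_j^{(r)}\big]\le\frac{V_j}{\kappa_j^2}\Big(s_j(tX_j-1)^2+(1-s_j)t^2X_j\Big)=V_j\,f_{q_j,s_j}(X_j),
\]
where the right side is $0$ almost surely if $s_j\in\{0,1\}$. It follows that $\E[D_j^2\one\{j\in S\}]\le\beta_rV_j$. By \eqref{budget} and the third constraint of $\mathcal A$,
\[
\E\sum_{j\in S}p_jD_j^2\le\beta_rB^2,\qquad \E\sum_{j\in S}p_j\ell_j(v_j)\le\mu\epsilon .
\]
Since $\sqrt{\ell_j(F)}\le\sqrt{\ell_j(v_j)}+D_j$, Minkowski's inequality gives the last claim.
\end{proof}

\begin{lemma}[Reducing correlation]\label{decor}
For $\sigma\in(0,1)$ and a feasible instance, a solution of $\mathcal A$ with $\|K\|_F\le\sigma/2$ can be found by solving $2^{O(\sigma^{-4})}$ semidefinite programs.
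\end{lemma}

\begin{proof}
Let $\bar w=(1,\sqrt{p_1}w_1,\dots,\sqrt{p_m}w_m)$ and $W=\pE[\bar w\bar w^\top]$. Then $\|W\|_F\le\tr W\le2$. We search a ternary tree in which each node adds linear constraints on $W$ to $\mathcal A$. Infeasible nodes are discarded. At a feasible node, we minimize $\|W\|_F^2$.

If the largest eigenvalue of $K$ is at most $\sigma^2$, we stop. In that case $\|K\|_F^2\le\sigma^2\tr K\le\sigma^2/4$.

Otherwise let $a$ be a top unit eigenvector, $\phi=\sum_ja_j\sqrt{p_j}w_j$, and $c=\pE\phi$. Then $|c|\le1$ and $\pE(\phi-c)^2>\sigma^2$. The three children add, respectively, the constraints
\[
\pE\phi\ge c+\sigma/2,\qquad \pE\phi\le c-\sigma/2,\qquad \pE(\phi-c)^2\le\sigma^2/4 .
\]
We have $\pE(\phi-c)^2=b^\top Wb$ with $b=(-c,a)$ and $|b|^2\le2$. So any $W'$ feasible for a child has $\|W'-W\|_F\ge\min(\sigma/2,3\sigma^2/8)\ge\sigma^2/4$. As $W$ has minimum norm in a convex set containing $W'$,
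\[
\|W'\|_F^2\ge\|W\|_F^2+\|W'-W\|_F^2\ge\|W\|_F^2+\sigma^4/16 .
\]
The tree therefore has depth at most $64/\sigma^4$. If evaluation at $(\one_{S^*},v^*)$ is feasible at a node, it is feasible at one of the children. Hence some node stops.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(a)]
Step 1 is Lemma~\ref{decor} with $\sigma=\gamma^3/2$. By Lemma~\ref{round} and Chebyshev's inequality, $p(S)<\mu-\gamma$ with probability at most $\gamma/4$. By Markov's inequality, the error bound in \eqref{goal} holds with probability at least $1-(1+\gamma)^{-2}\ge\gamma/2$. So each round succeeds with probability at least $\gamma/4$, and all rounds fail with probability at most $e^{-5}<0.01$.
\end{proof}

\subsection{A matching lower bound}\label{hardness}

For a finite set $U$, a vector $v\in(\R^R)^U$ has blocks $v[u]\in\R^R$. We put $\|v\|^2=\E_{u\in U}|v[u]|^2$. Our starting point is the following consequence of smooth label cover, proved in Appendix~\ref{app-lc}.

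\begin{lemma}[After \citealp{GRSW12,BRS15}]\label{subspace}
For every $\delta\in(0,1)$ there is an $R$ such that, given a rational basis of a subspace $H\subseteq(\R^R)^U$, it is NP-hard to distinguish the following cases.
\begin{compactitem}
\item \textsc{Yes}: some $v^*\in H$ has a standard basis vector in every block.
\item \textsc{No}: every $v\in H$ with $\|v\|\le1$ has $\Pr_u[\|v[u]\|_\infty>\delta]\le\delta$.
\end{compactitem}
\end{lemma}

We take $H$ as the space of coefficient vectors. Fix rationals $q,s\in(0,1)$ and $\eta>0$, and let $\kappa=\sqrt{q/(1-q)}$. There is one \emph{gadget term} for each $u\in U$ and $T\subseteq[R]$. Its weight is the probability of $(u,T)$ when $u$ is uniform and $T$ contains each element independently with probability $q$. Its loss is
\begin{gather*}
\ell_{u,T}(v)=\varphi_T(v[u])+\eta\|v\|^2,\\
\varphi_T(c)=\frac{s}{\kappa^2}\Big(1-\sum_{a=1}^Rb_ac_a\Big)^2+\frac{1-s}{1-q}\sum_{a\notin T}c_a^2,\qquad b_a=\frac{\one\{a\in T\}-q}{1-q}.
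\end{gather*}
A nonnegative quadratic polynomial can be written as $(v,-1)^\top M(v,-1)$ with $M\succeq0$. So it is the squared loss of the data $(y,z)\sim N(0,M)$. Since $R$ is constant, the construction takes polynomial time.

The $b_a$ are independent, with mean $0$ and variance $\kappa^2$. Hence
\begin{equation}\label{gadget}
\E_{u,T}\,\ell_{u,T}(v)=s/\kappa^2+(1+\eta)\|v\|^2,\qquad \varphi_T(e_a)=0\ \text{ whenever }a\in T .
\end{equation}
In the \textsc{Yes} case, $\|v^*\|=1$, and $v^*$ has loss $\eta$ on gadget terms of total weight $q$.

In the \textsc{No} case, every flat behaves like a Gaussian one. Let $G\sim N(0,1)$ and $X\sim\chi_r^2$ be independent, with $X=0$ if $r=0$. For $\lambda\ge0$ define
\[
\Lambda_\lambda=(1-s)\lambda^2+\frac{s(1-s)}{1-s+sX}\Big(\frac1\kappa-\lambda G\Big)^2 .
\]
Here $\lambda$ represents the distance of the flat from the origin within one block. Note that $\Lambda_0=f_{q,s}(X)$.

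\begin{lemma}[Soundness]\label{sound}
Fix $r\ge0$, the parameters $q,s,\eta$, and $\iota,\tau>0$. Let $\psi:[0,\infty)\to[0,\infty)$ be nonincreasing, Lipschitz, and zero on $[\tau,\infty)$. If $\delta$ is small enough, then in the \textsc{No} case every $r$-flat $F\subseteq H$ satisfies
\[
\E_{u,T}\,\psi(\ell_{u,T}(F))\le\sup_{\lambda\ge0}\E\,\psi(\Lambda_\lambda)+\iota .
\]
\end{lemma}

The proof, in Appendix~\ref{app-sound}, is a central limit argument. A positive $\lambda$ gives the flat one more Gaussian than our rounding uses, and a good choice of terms might exploit it. The next lemma rules this out.

\begin{lemma}[Offsets do not help]\label{offset}
If $r\ge2$, then $\Pr[\Lambda_\lambda\le\tau]\le\Pr[\Lambda_0\le\tau]$ for all $\lambda\ge0$ and $\tau>0$.
\end{lemma}

\begin{proof}
Put $c=(1-s)/s$, $Y=\sqrt{X+c}$, and $t=\sqrt{\tau/(1-s)}$. Then
\[
\Lambda_\lambda/(1-s)=\lambda^2+(1/\kappa-\lambda G)^2/Y^2 .
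\]
Let $y_0=1/(\kappa t)$ and $a=\lambda/t$. The event $\Lambda_0\le\tau$ is the event $Y\ge y_0$. The event $\Lambda_\lambda\le\tau$ is empty if $a>1$, and otherwise it implies $aG+\sqrt{1-a^2}\,Y\ge y_0$.

The density of $Y$ with respect to the standard Gaussian measure is
\[
h(y)\ \propto\ y\,(y^2-c)^{r/2-1}\,\one\{y>\sqrt c\},
\]
which is nondecreasing because $r\ge2$. Let $G'$ be a standard normal independent of $G$. The events $A=\{aG+\sqrt{1-a^2}\,G'\ge y_0\}$ and $A'=\{G'\ge y_0\}$ have equal probability. Moreover, $(h(G')-h(y_0))(\one_{A'}-\one_A)\ge0$ pointwise. Taking expectations,
\[
\Pr\big[aG+\sqrt{1-a^2}\,Y\ge y_0\big]=\E[h(G')\one_A]\le\E[h(G')\one_{A'}]=\Pr[Y\ge y_0].\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(b)]
The function $f_{q,s}$ is decreasing. So at $\tau=f_{q,s}(\chi_r(q))$, the quantity
\[
\beta'=\tau q-\E\big(\tau-f_{q,s}(X)\big)_+
\]
equals the expectation in the definition of $\beta_r$. By continuity, we can fix rational $q,s,\tau$ with $\beta'>\beta$.

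Let $\nu=\min(\mu,1-\mu)$. The instance consists of:
\begin{compactitem}
\item the gadget terms, scaled to total mass $\nu$;
\item one term of mass $\mu-\nu q$ with loss $\eta\|v\|^2$;
\item one term of mass $1-\mu-\nu(1-q)$ with loss $\tau+\eta\|v\|^2$.
\end{compactitem}
By \eqref{gadget}, the population loss is a constant plus $(\nu+\eta)\|v\|^2$. Hence $v_0=0$ and $\Sigma_j\succeq\frac{\eta}{\nu+\eta}\Sigma$. Set $\epsilon=\eta$ and $B^2=\nu+\eta$.

In the \textsc{Yes} case, $v^*$ has loss $\eta$ on terms of total mass $\nu q+(\mu-\nu q)=\mu$. The instance is therefore $(\mu,\epsilon,B)$-feasible.

In the \textsc{No} case, apply Lemma~\ref{sound} with $\psi(t)=(\tau-t)_+$. By Lemma~\ref{offset}, the supremum is attained at $\lambda=0$. For every $r$-flat $F$ and every $S$ with $p(S)\ge\mu-\gamma$,
\begin{align*}
\mu\err(S,F)^2&\ge\tau\,p(S)-\sum_{j}p_j\big(\tau-\ell_j(F)\big)_+\\
&\ge\tau(\mu-\gamma)-\tau(\mu-\nu q)-\nu\Big(\E\big(\tau-f_{q,s}(X)\big)_++\iota\Big)
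=\nu\beta'-\tau\gamma-\nu\iota .
\end{align*}
Choose $\eta,\gamma,\iota$ so small that this exceeds $\big(C\sqrt{\mu\eta}+\sqrt{\beta(\nu+\eta)}\big)^2$. Then choose $\delta$ as Lemma~\ref{sound} requires.
\end{proof}

\subsection{Obtaining a single linear model}

If all selected terms must use the same vector, accuracy can still be bought by giving up coverage. For a target $\Delta>0$ and a constant $C$, write
\[
\rho=\frac{(1-\mu)B^2}{\mu\Delta},\qquad S_C(v)=\big\{j:\sqrt{\ell_j(v)}\le C\sqrt\epsilon+\sqrt\Delta\big\}.
\]

\begin{theorem}\label{single}
Fix a rational $\mu\in(0,1)$.
\begin{compactenum}[(a)]
\item For every $\gamma>0$ there are $c,C>0$, depending only on $\mu$ and $\gamma$, with the following property. Given a $(\mu,\epsilon,B)$-feasible instance and $\Delta$, a randomized polynomial time algorithm returns $\hat v$ with $\E\,p(S_C(\hat v))\ge c\,e^{-(1+\gamma)\rho/2}$.
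\item For every $C\ge1$ and every prescribed value $\rho>1$, there are constants $\epsilon,B,\Delta>0$ giving that value for which the following is NP-hard: to distinguish $(\mu,\epsilon,B)$-feasible instances from those in which $p(S_C(v))\le e^{-(\sqrt\rho-1)^2/2}$ for all $v$.
\end{compactenum}
\end{theorem}

\begin{proof}
(a) Take any solution of $\mathcal A$. Let $\alpha>0$ be small in terms of $\mu$ and $\gamma$, and put $\mu'=(1-\alpha)\mu$ and $o=\mu'/(1-\mu')$.

We first find many terms for which $V_j/\kappa_j^2$ is small. Let $J=\{j:q_j>0,\ \ell_j(v_j)\le\epsilon/\alpha\}$. By Markov's inequality, $\sum_{j\in J}p_jq_j\ge\mu'$. Set
\[
o_j=\min\Big(\frac{q_j}{1-q_j},\frac2{1-\mu'}\Big)\ \text{ for }j\in J,\qquad o_j=0\ \text{ otherwise}.
\]
On $[0,1]$, the tangent to $q/(1-q)$ at $\mu'$ lies below both that convex function and the constant $2/(1-\mu')$. Averaging this tangent at the points $q_j\one\{j\in J\}$ gives $\sum_jp_jo_j\ge o$.

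Terms with $o_j<\alpha o$ contribute at most $\alpha o$ to this sum. By \eqref{budget}, terms with $V_j>o_jB^2/((1-2\alpha)o)$ contribute at most $(1-2\alpha)o$. The remaining set $J'\subseteq J$ contributes at least $\alpha o$. Since $o_j\le2/(1-\mu')$, we get $p(J')\ge\alpha\mu'/2$.

The algorithm draws $\hat o$ uniformly from the numbers $\alpha o(1+\alpha)^i$, $i=0,1,\dots$, that are at most $2/(1-\mu')$. It returns
\[
\hat v=\theta+\lambda g,\qquad\text{where }\lambda=\frac{\sqrt{\Delta/\hat V}}{1+2\alpha},\quad \hat V=\frac{(1+\alpha)\hat oB^2}{(1-2\alpha)o}.
\]
Fix $j\in J'$ with $q_j<1$. With probability bounded below in terms of $\mu$ and $\alpha$, we have $\hat o\le o_j<(1+\alpha)\hat o$. Then $V_j\le\hat V$ and $\kappa_j^2\ge\hat o$. So, for small $\alpha$, the number $t=1/(\lambda\kappa_j)$ satisfies
\[
t^2\le\frac{(1+2\alpha)^2(1+\alpha)}{1-2\alpha}\cdot\frac{B^2}{o\Delta}\le(1+\gamma)\rho .
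\]
By \eqref{split}, $\|\hat v-v_j\|_j\le\lambda|\xi_j-t|\sqrt{\hat V}+\lambda\|h_j\|_j$. The event $|\xi_j-t|\le\alpha$ has probability $\Omega(\alpha e^{-t^2/2})$. The independent event $\|h_j\|_j\le(1+\alpha)\sqrt{\hat V}$ has probability at least $\alpha/2$. Together they give $\|\hat v-v_j\|_j\le\sqrt\Delta$, and hence $j\in S_C(\hat v)$ for $C=\alpha^{-1/2}$. If $q_j=1$, then $\hat v-v_j=\lambda g$, and the second event with $h_j=g$ suffices. Summing over $J'$ proves (a).

(b) Use only the gadget terms, with $q=\mu$ and $r=0$. Let $\Delta_0=1/(\kappa^2\rho)$, and set $\epsilon=\eta$, $B^2=1+\eta$, and $\Delta=(1+\eta)\Delta_0$. By \eqref{gadget}, \textsc{Yes} instances are feasible.

Minimizing over $\lambda\ge0$ shows that $\Lambda_\lambda\ge f_{\mu,s}(G_+^2)$, where $G_+=\max(G,0)$. Let $t=\sqrt\rho-1$. For $s=1/\sqrt\rho$ we have $f_{\mu,s}(t^2)=\Delta_0$, and so
\[
\Pr\big[f_{\mu,s}(G_+^2)\le\Delta_0\big]=\Pr[G\ge t]\le\tfrac12e^{-t^2/2}.
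\]
By continuity, fix a rational $s$ and some $\tau>\Delta_0$ with $\Pr[f_{\mu,s}(G_+^2)\le\tau]\le\frac34e^{-t^2/2}$. Let $\tau'=(\Delta_0+\tau)/2$, and choose $\eta$ so that $(C\sqrt\epsilon+\sqrt\Delta)^2\le\tau'$. Now apply Lemma~\ref{sound} with $\iota=\frac14e^{-t^2/2}$ and a function $\psi$ that equals $1$ on $[0,\tau']$ and $0$ on $[\tau,\infty)$.
\end{proof}

\subsection{Sample complexity and overlapping terms}

Theorem~\ref{main} allows singular covariances. We can therefore run it on a sample with far fewer than $d$ examples per term. We state the result with reference vector $0$.

\begin{corollary}\label{samples}
Suppose $|z|\le1$, and suppose $S^*$ and $v^*$ satisfy $p(S^*)\ge\mu$, $\sum_{j\in S^*}p_j\ell_j(v^*)\le\mu\epsilon$, $\E\langle v^*,y\rangle^2\le B^2$, and $\E\langle v^*,y\rangle^4\le M$. Let $r\geq1$ and $0<\gamma<\mu/3$. From $N=O((r(d+m)+M)/\gamma^2)$ examples, in the time of Theorem~\ref{main}(a), we can find with probability $0.9$ a condition $S$ and vectors $(\hat v_j)_{j\in S}$ in one $r$-flat such that $p(S)\ge\mu-3\gamma$ and
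\[
\Big(\sum_{j\in S}p_j\,\E[(z-\hat z)^2\mid I_j]\Big)^{1/2}\le(1+\gamma)\big(\sqrt{\mu\epsilon}+B\sqrt{\beta_r}\big)+O(\sqrt\gamma).
\]
Here $\hat z$ is $\langle\hat v_j,y\rangle$ clipped to $[-1,1]$.
\end{corollary}

\begin{proof}
By Chebyshev's inequality, with probability $0.99$ the pair $(S^*,v^*)$ has empirical mass at least $\mu-\gamma$, empirical total loss at most $\mu\epsilon+\gamma$, and empirical $\|v^*\|_\Sigma^2\le B^2+\gamma$. Run Algorithm~\ref{alg} on the sample with these bounds. Clipping cannot increase the loss.

The clipped loss, multiplied by the indicator of the condition, is a $[0,4]$-valued function with $O(r(d+m))$ real parameters. On a fixed example, comparing it with a threshold is a Boolean combination of $O(1)$ polynomial inequalities of bounded degree in these parameters. So the class has pseudo-dimension $O(r(d+m))$ \citep{GJ95}. The conditions themselves have VC dimension at most $m$. For a bounded class of pseudo-dimension $P$, $O(P/\gamma^2)$ examples estimate all expectations to within $\gamma$ with probability $0.99$ \citep{LLS01}. This transfers both empirical guarantees to the distribution.
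\end{proof}

Overlapping terms can be made disjoint by duplicating points, as in \citet{CJLLR20} and \citet{JL21}, but this may divide $\mu$ by $m$. Some loss is unavoidable. For overlapping terms, let a solution be an ordered list of terms with vectors in one $r$-flat, where each example uses the first listed term that contains it.

\begin{proposition}\label{overlap}
Fix $r\ge0$ and a rational $\gamma\in(0,1)$. For instances with overlapping terms, $z\in\{\pm1\}$ and $v_0=0$, it is NP-hard to distinguish the following cases.
\begin{compactitem}
\item Some $v^*$ with $\|v^*\|_\Sigma^2\le1+\gamma$ has conditional loss $\gamma$ on a union of terms of probability $1/2$.
\item Every solution that covers probability at least $\gamma$ has conditional loss at least $1-\gamma$.
\end{compactitem}
\end{proposition}

Note that $v_0$ itself has conditional loss $1$ on every condition.

\begin{proof}
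Start from Lemma~\ref{subspace}. Draw $u\in U$, $b\in\{\pm1\}^R$, and $z\in\{\pm1\}$ uniformly and independently. Define $y$ so that $\langle v,y\rangle$ is $\langle v[u],b\rangle$ plus an independent centered Gaussian of variance $\gamma\|v\|^2$. The term $(u,a)$ consists of the examples with block $u$ and $b_a=z$. The population loss is $1+(1+\gamma)\|v\|^2$. In the \textsc{Yes} case, take the terms $(u,a)$ with $v^*[u]=e_a$.

In the \textsc{No} case, fix an orthonormal basis of the linear span of the flat. For all but an $(r+1)\delta$ fraction of the $u$, every basis vector has entries at most $\delta$ in absolute value in block $u$. For these $u$, every $v$ in the flat has $\|v[u]\|_\infty\le\sqrt{r+1}\,\delta\|v\|$.

Given such a $u$, the examples assigned to its $i$th listed term have probability $2^{-i}$. On them, $zb_a$ has mean zero for all but $i$ values of $a$. So their loss is at least
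\[
1-2i\sqrt{r+1}\,\delta\|v\|+\gamma\|v\|^2\ge1-i^2(r+1)\delta^2/\gamma .
\]
Since $\sum_ii^22^{-i}=6$, the covered mass exceeds the total loss by at most $(r+1)(\delta+6\delta^2/\gamma)$. For small $\delta$ this is at most $\gamma^2$.
\end{proof}

\section{\uppercase{Discussion and Future Directions}}

With disjoint terms, arbitrary heterogeneity has a cost that is independent of the dimension and the number of terms, and a degree-2 relaxation pays no more than is necessary. Every term in the hard instances of Theorem~\ref{main} is Gaussian. So no assumption on individual terms that all Gaussians satisfy can remove this cost. An assumption that does so must relate the terms to one another, as homogeneity and moment bounds on the whole condition do.

We have not determined the exact constant at coverage near $\mu$ for $r=0$ or $r=1$. For $r=1$, our results place it between $\beta_2$ and $\beta_1$. The density ratio in Lemma~\ref{offset} is not monotone in that case, so adding a random offset to the flat may help. Our running time is also exponential in $\mathrm{poly}(1/\gamma)$, solely because of Lemma~\ref{decor}, and it would be useful to remove this. Finally, Theorem~\ref{main} and Proposition~\ref{overlap} describe two extremes. The threshold when each example lies in a bounded number of terms remains open.

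\appendix

\section{Smooth Label Cover}\label{app-lc}

An instance of label cover is a regular graph on a vertex set $U$, with a map $\pi_{eu}:[R]\to[R']$ for each edge $e$ and each endpoint $u$ of $e$. A labeling $a:U\to[R]$ satisfies $e=\{u,u'\}$ if $\pi_{eu}(a(u))=\pi_{eu'}(a(u'))$.

\begin{theorem}[\citealp{K02,GRSW12}; Theorem 2.1 in \citealp{BRS15}]
For all $\zeta,\sigma>0$ there are $R,R'$, and an integer $t$ depending only on $\zeta$, such that it is NP-hard to distinguish satisfiable instances from those in which every labeling satisfies less than a $\zeta$ fraction of the edges. This holds for instances with the following properties.
\begin{compactitem}
\item For each $u$ and all $a\ne a'$, a random edge $e$ at $u$ has $\pi_{eu}(a)=\pi_{eu}(a')$ with probability at most $\sigma$.
\item Every fiber of every $\pi_{eu}$ has at most $t$ elements.
\item Every set containing an $\alpha$ fraction of the vertices spans at least an $\alpha^2/2$ fraction of the edges.
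\end{compactitem}
\end{theorem}

\begin{proof}[Proof of Lemma~\ref{subspace}]
We follow Section 3 of \citet{BRS15}. Take $\zeta=\delta^8/1024$, and then take $\sigma$ with $\sigma(32t^2/\delta^3)^2\le\delta^2/16$. Let $H$ be defined by the equations
\[
\sum_{a\in\pi_{eu}^{-1}(l)}v[u]_a=\sum_{a\in\pi_{eu'}^{-1}(l)}v[u']_a\qquad\big(e=\{u,u'\},\ l\in[R']\big).
\]
A satisfying labeling gives the \textsc{Yes} case.

Suppose that some $v\in H$ with $\|v\|\le1$ violates the \textsc{No} condition. Let $U_0$ be the set of $u$ with $\|v[u]\|_\infty>\delta$ and $|v[u]|^2\le2/\delta$. By Markov's inequality, $U_0$ has density at least $\delta/2$. It therefore spans at least a $\delta^2/8$ fraction of the edges. For $u\in U_0$, put
\[
L_u=\{a:|v[u]_a|\ge\delta/2\},\qquad L'_u=\{a:|v[u]_a|\ge\delta/(4t)\}.
\]
Then $|L_u|\le8/\delta^3$ and $|L'_u|\le32t^2/\delta^3$. By the first property and regularity, at least a $\delta^2/16$ fraction of all edges lie within $U_0$ and have both maps injective on the respective sets $L'$.

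On such an edge $\{u,u'\}$, take $a$ with $|v[u]_a|>\delta$, and let $l=\pi_{eu}(a)$. The left side of the equation for $l$ has magnitude at least $3\delta/4$. On the right side, at most one index lies in $L'_{u'}$, and the others contribute at most $\delta/4$. So the fiber $\pi_{eu'}^{-1}(l)$ meets $L_{u'}$. Labeling each $u\in U_0$ uniformly from $L_u$ now satisfies, in expectation, at least a $(\delta^2/16)(\delta^3/8)^2=\zeta$ fraction of the edges.
\end{proof}

\section{Proof of Lemma~\ref{sound}}\label{app-sound}

Implied constants in this proof depend on $r,q,s,\eta,\tau$ and $\psi$. They do not depend on $\delta$, $R$, or $F$.

\paragraph{Reduction to bounded coefficients.}
Choose a basis of the linear span of $F$ that is orthonormal for $\|\cdot\|$. It has $n\le r+1$ vectors. In these coordinates, $F$ is a flat $F'\subseteq\R^n$ of dimension at most $r$. Let $A_u$ be the $R\times n$ matrix formed by the $u$th blocks of the basis vectors, with rows $k_1,\dots,k_R$. The vector $v$ with coordinates $\alpha$ has $\|v\|=|\alpha|$ and $v[u]=A_u\alpha$. Its loss exceeds $\tau$ unless $|\alpha|^2\le\tau/\eta$. Therefore $\psi(\ell_{u,T}(F))\le\Psi(Z,P)$, where
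\begin{gather*}
Z=\sum_ab_ak_a,\qquad P=\frac1{1-q}\sum_{a\notin T}k_ak_a^\top,\\
\Psi(Z,P)=\sup_{\alpha\in F',\ |\alpha|^2\le\tau/\eta}\psi\Big(\frac s{\kappa^2}\big(1-\langle\alpha,Z\rangle\big)^2+(1-s)\,\alpha^\top P\alpha\Big),
\end{gather*}
and an empty supremum is $0$. The function inside the supremum vanishes unless $|1-\langle\alpha,Z\rangle|\le\kappa\sqrt{\tau/s}$. It is thus $O(1)$-Lipschitz in $Z$ and in $P\succeq0$. The same then holds for $\Psi$.

\paragraph{Replacement by Gaussians.}
Call $u$ \emph{regular} if all entries of $A_u$ are at most $\delta$ in absolute value and $\|A_u\|_F^2\le\delta^{-1/2}$. We have $\E_u\|A_u\|_F^2=n$. So by the \textsc{No} condition and Markov's inequality, all but an $O(\sqrt\delta)$ fraction of the $u$ are regular. The others contribute $O(\sqrt\delta)$ to the expectation, because $\psi$ is bounded.

For regular $u$,
\[
\sum_a|k_a|^3=O(\sqrt\delta),\qquad \E_T\|P-A_u^\top A_u\|_F^2=\kappa^2\sum_a|k_a|^4=O(\delta^{3/2}).
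\]
By the second bound, we may replace $P$ by $A_u^\top A_u$ at a cost of $O(\delta^{3/4})$.

Next we use Lindeberg's method. Convolve $\Psi(\cdot,A_u^\top A_u)$ with $N(0,\sigma^2I_n)$. This changes it by $O(\sigma)$ and makes its third derivatives $O(\sigma^{-2})$. Let $g$ be a standard Gaussian in $\R^R$, and replace each $b_a$ in turn by $\kappa g_a$, which has the same first two moments. By Taylor's theorem, the total change is $O(\sigma^{-2}\sum_a|k_a|^3)$. Taking $\sigma=\delta^{1/6}$, and then dropping the restriction on $|\alpha|$, we obtain
\[
\E_T\Psi(Z,P)\le\E_g\,\psi\Big(\min_{c\in A_uF'}\Big[s\Big(\frac1\kappa-\langle c,g\rangle\Big)^2+(1-s)|c|^2\Big]\Big)+O(\delta^{1/6}).
\]

\paragraph{The Gaussian minimum.}
Write $A_uF'=c_0+E$, where $E$ is a linear subspace of dimension at most $r$ and $c_0\perp E$. Let $\lambda=|c_0|$. Then $\langle c_0,g\rangle$ has the law of $\lambda G$. It is independent of the squared length $X'\sim\chi^2_{\dim E}$ of the projection of $g$ onto $E$. The best $c-c_0$ is a multiple of this projection. Optimizing the multiple shows that the minimum is
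\[
(1-s)\lambda^2+\frac{s(1-s)}{1-s+sX'}\Big(\frac1\kappa-\lambda G\Big)^2 .
\]
This expression is nonincreasing in $X'$, and $X'$ is stochastically dominated by $X\sim\chi_r^2$. Hence the Gaussian expectation above is at most $\E\psi(\Lambda_\lambda)$. Averaging over $u$ and taking $\delta$ small completes the proof. \qed

\end{document}
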